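\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Rsl}{\mathcal{R}_{\mathrm{sl}}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Meff}{M_{\mathrm{eff}}}
\newcommand{\Teff}{T_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{The Price of Non-Commuting Covariances in Pretraining-Finetuning\\ for Linear Regression under Covariate Shift}
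\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many source samples can replace $N$ target samples in linear regression under covariate shift. \citet{wu2022power} showed that, at bounded signal-to-noise ratio, SGD pretraining needs only $O(N^2)$ of them if the source covariance $G$ dominates the target covariance $H$ and the two matrices commute. We determine the worst-case answer when they do not commute. Under the condition $H^2\preceq G^2$, optimally tuned pretraining needs $2^{\Theta(N/\log N)}$ source samples, even if it is followed by finetuning on $o(N/\log N)$ target samples. Averaging the models pretrained with a geometric grid of stepsizes lowers the cost to $2^{\Theta(\sqrt{N/\log N})}$. No algorithm does better, even with $o(N/\log^3N)$ labeled target samples. With $N$ unlabeled target samples, the cost falls to $\widetilde\Theta(N^2)$. We also find how each of the three costs depends on $\delta$ under $H^{1+\delta}\preceq G^{1+\delta}$ for $0<\delta\le1$. All three are infinite at $\delta=0$.
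\end{abstract}

\section{Introduction}

In transfer learning one trains on plentiful data from a source domain in order to predict on a target domain where data are scarce. Under \emph{covariate shift} \citep{shimodaira2000}, the two domains have the same labeling rule and different input distributions. The value of source data can then be measured by its \emph{sample inflation}: the number $M$ of source samples needed to do as well, on each problem instance, as supervised learning does with $N$ target samples.

\citet{wu2022power} studied this quantity for linear regression trained by online stochastic gradient descent (SGD). Let $G$ and $H$ be the source and target covariances, and put $\Meff\eqsim M/\log M$ and $\Neff\eqsim N/\log N$. Their Theorem~4.1 implies the following. If the signal-to-noise ratio is bounded, $H\preceq G$, and $GH=HG$, then tuned pretraining is within a constant factor of tuned supervised learning once $\Meff\gtrsim\Neff^2$. The guarantee involves neither the dimension nor the Euclidean norm of the true parameter. Their Theorem~4.2 is a similar statement for pretraining followed by finetuning, and it also requires $GH=HG$.

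The risk bounds behind these two theorems hold for all pairs $(G,H)$, and commutativity is used only to compare them. A generic pair of covariances does not commute. It is therefore natural to hope that the hypothesis can be dropped, or replaced by an alignment of the top eigenspaces, at the cost of a larger polynomial.

We show that it cannot, and we identify the true cost. We work with the conditions $H^{1+\delta}\preceq G^{1+\delta}$ for $\delta\ge0$. For commuting matrices they are all equivalent to $H\preceq G$. In general they become stronger as $\delta$ grows. Our findings for $0<\delta\le1$ are as follows.
\begin{itemize}[leftmargin=8mm]
\item For optimally tuned SGD pretraining, the worst-case sample inflation is $2^{\Theta(\Neff/\delta)}$. The lower bound holds for all stepsize schedules and survives finetuning on $o(\Neff)$ target samples. A bound of $2^{\Omega(\Neff)}$ holds even if every top eigenspace of $H$ lies inside the corresponding eigenspace of $G$ and half of the source data come from the target distribution.
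\item Averaging the outputs of $O(\log M)$ pretraining runs, with no tuning, reduces the inflation to $2^{\Theta(\sqrt{\Neff}/\delta)}$. This is optimal among \emph{all} learners, including those that know $G$ and receive $o(N/\log^3N)$ labeled target samples.
\item With $N$ unlabeled target samples, the optimal inflation is $\widetilde\Theta(N^{1+1/\delta})$, and it is attained by running SGD on pseudo-labels. At $\delta=1$ the exponent $2$ is thus recovered and cannot be improved.
\end{itemize}
Under $H\preceq G$ alone, no function of $N$ bounds the inflation in any of the three settings.

\medskip\noindent\textbf{Notation.}
Logarithms are in base $2$. The symbols $\lesssim$, $\gtrsim$, $\eqsim$ and $O(\cdot)$ hide absolute constants unless stated otherwise, and $\widetilde\Theta$ hides powers of $\log N$ for fixed $\delta$. For a positive semi-definite (PSD) matrix $A$, we write $\|v\|_A^2=v^\top Av$ and $A^0=I$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. Throughout, $N$ exceeds a sufficiently large absolute constant.

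\subsection{Additional Related Work}

\noindent\textbf{Learning under Covariate Shift.}
\citet{ma2023} obtained minimax rates over Hilbert norm balls under a bounded density ratio. \citet{lei2021} and \citet{liu2025} studied minimax linear regression when both covariances are known. \citet{shabanzadeh2026} derived scaling laws for finetuning a ridge-pretrained model, and \citet{hanneke2019} gave minimax rates in terms of both sample sizes in classification. These works fix a parameter or hypothesis class in advance. Our benchmark is the risk that supervised SGD attains on the given instance.

\citet{mallinar2024} analyzed interpolation for commuting covariances. For general pairs, \citet{patil2024} showed that the optimal ridge penalty can be negative, and \citet{tang2024} found a polynomial gap between ridge and principal component regression. The closest precedents for our lower bounds are qualitative. A misspecified model has different best fits in the two domains \citep{shimodaira2000,gogolashvili2023}. In classification, the cost of domain adaptation can grow with the size of the domain even under a bounded density ratio \citep{bendavid2012}. Our case $\delta=0$ is in the same spirit. We know of no earlier result showing that the inflation is finite but exponential, or giving its exponent.

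\medskip\noindent\textbf{SGD.}
Instance-wise comparisons of algorithms on a single domain appear in \citet{zou2021} and \citet{wu2025}. Our Lemma~\ref{lem:sgd} is a simplified form of known SGD estimates \citep{jain2017,ge2019,wu2021last,wu2022power}, proved here for completeness.

\medskip\noindent\textbf{Averaging and Pseudo-Labeling.}
Averaging weights across hyperparameters is the ``model soup'' of \citet{wortsman2022}, who observed that it helps under distribution shift. Our analysis of it borrows the square-function and almost-orthogonality arguments of harmonic analysis \citep{stein1993}. Pseudo-labeling goes back at least to \citet{lee2013}. The idea of producing the labels with an under-regularized source model is taken from \citet{wang2023}, who used it for model selection.

\section{Problem Setup}

\noindent\textbf{Linear Regression under Covariate Shift.}
An \emph{instance} consists of a parameter $w^*$ and of source and target distributions for a covariate $x$. The dimension is finite but unrestricted. The second moment matrices of $x$ are $G\succ0$ on the source and $H\succeq0$ on the target. All samples are independent. We use normalized versions of the assumptions of \citet{wu2022power}.

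\begin{assumption}[Fourth moments]\label{as:fourth}
In each domain, with $\Sigma\in\{G,H\}$ its second moment matrix, $\E[xx^\top Axx^\top]\preceq6\tr(\Sigma A)\,\Sigma$ for all PSD $A$.
\end{assumption}

\begin{assumption}[Noise and scale]\label{as:noise}
In both domains $y=x^\top w^*+\varepsilon$, where $\varepsilon\sim\Nc(0,1)$ is independent of $x$. Moreover, $\tr G\le1$ and $\|w^*\|_G\le1$.
\end{assumption}

An instance is \emph{Gaussian} if its covariate distributions are $\Nc(0,G)$ and $\Nc(0,H)$. Assumption~\ref{as:fourth} then holds even with $3$ in place of $6$.

\begin{definition}[Domination]
For $\delta\ge0$, let $\Pc_\delta$ be the class of instances that satisfy Assumptions~\ref{as:fourth} and~\ref{as:noise} and
\[
H^{1+\delta}\preceq G^{1+\delta}.
\]
\end{definition}

By the L\"owner--Heinz inequality, $\Pc_\delta$ shrinks as $\delta$ grows. The class $\Pc_0$ requires $\|G^{-1/2}HG^{-1/2}\|\le1$, and $\Pc_1$ requires $\|HG^{-1}\|\le1$. In every class, $\tr H\le1$ and $\|w^*\|_H\le1$.

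\medskip\noindent\textbf{Excess Risk.}
The risk of a random vector $\hat w$ is $\risk(\hat w):=\E\|\hat w-w^*\|_H^2$, its expected excess squared loss on the target.

\medskip\noindent\textbf{SGD.}
Starting from $w_0=0$, SGD performs the updates
\[
w_t=w_{t-1}-\gamma_t(x_t^\top w_{t-1}-y_t)x_t
\]
with deterministic stepsizes. We write $w_{M+n}$ for the last iterate after \emph{pretraining} on $M$ source samples and \emph{finetuning} on $n$ target samples. Unless stated otherwise, a phase of $T\ge2$ steps with initial stepsize $\gamma$ follows the geometric schedule
\begin{equation}\label{eq:schedule}
\gamma_t=\gamma\,2^{-\lfloor(t-1)/\Teff\rfloor}\quad(1\le t\le T),\qquad \Teff:=\lfloor T/\log T\rfloor .
\end{equation}
The benchmark is tuned supervised learning,
\[
\Rsl(N):=\min_{0\le\gamma\le1/24}\risk(w_{0+N}).
\]
The cap $1/24$ is the stability condition of \citet{wu2022power} at unit trace. A larger cap could only decrease $\Rsl(N)$, so our lower bounds do not depend on this choice.

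\medskip\noindent\textbf{General Learners.}
A \emph{learner} is any measurable, possibly randomized, map from the data to a vector $\hat w$. A \emph{rotation family} is a set of Gaussian instances with a common $G$, any two of which differ by an orthogonal change of coordinates. Our lower bounds for general learners are proved on rotation families, and the learner may depend on the family. It therefore knows $G$, the spectrum of $H$, and the optimal stepsizes for SGD.

\section{Main Results}

\noindent\textbf{An Upper Bound.}
We first compare pretraining, with and without averaging, to supervised learning.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\delta\le1$, $M\ge N^2$ and $J=\lceil(\log M)/8\rceil$. For $1\le j\le J$, let $w^{(j)}$ be the output of pretraining on the same $M$ source samples with initial stepsize $2^{j-1}M^{-1/4}/24$. Let $\bar w=\frac1J\sum_jw^{(j)}$. Then every instance in $\Pc_\delta$ satisfies
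\[
\min_j\risk(w^{(j)})\le\Rsl(N)+O\Big(\frac1{\delta\log M}\Big),\qquad
\risk(\bar w)\le4\,\Rsl(N)+O\Big(\frac1{(\delta\log M)^2}\Big).
\]
\end{theorem}

The estimator $\bar w$ does not depend on $H$, $N$ or $\delta$. One averaged model thus serves all dominated targets at once.

\medskip\noindent\textbf{A Lower Bound for Pretraining-Finetuning.}
The first logarithmic rate cannot be improved by changing the schedule or by a small amount of finetuning.

\begin{theorem}[Lower bound for SGD]\label{thm:sgd}
Let $0\le\delta\le1$ and $M\ge1$. There is a Gaussian instance in $\Pc_\delta$, of dimension $O(\log N+\delta\log M)$, with $\Rsl(N)\lesssim1/\Neff$ and the following property. For every $n\ge0$, all pretraining stepsizes in $[0,1/\|G\|]$, and all finetuning stepsizes in $[0,1/\|H\|]$,
\[
\risk(w_{M+n})\gtrsim\frac1{n+\log N+\delta\log M}.
\]
Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
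\item The instance for $\delta=1$ satisfies $H^p\preceq G^p$ for all $p>0$. For every $\lambda>0$, the eigenvectors of $H$ with eigenvalue at least $\lambda$ lie in the span of the eigenvectors of $G$ with eigenvalue at least $\lambda$.
\item All of the above remains true if the source covariates are drawn from $\frac12\Nc(0,H)+\frac12\Nc(0,2G-H)$. The target-to-source density ratio is then at most $2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{A Lower Bound for Every Learner.}
The second logarithmic rate is an information-theoretic limit.

\begin{theorem}[Lower bound for all learners]\label{thm:all}
There is an absolute constant $c_0>0$ such that the following holds. Let $0\le\delta\le1$ and $M\ge1$. There is a rotation family in $\Pc_\delta$ with $\Rsl(N)\lesssim1/\Neff$ on which every learner that receives $M$ labeled source samples and $n\le c_0N/\log^2N$ labeled target samples has worst-case risk
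\[
\sup\risk(\hat w)\gtrsim\frac1{(n+1)\log^2N+(\delta\log M)^2}.
\]
\end{theorem}

When $n=0$ and $M\ge N^{2/\delta}$, these two lower bounds equal the two additive terms in Theorem~\ref{thm:upper} up to constants. Theorem~\ref{thm:all} also extends to each fixed $\delta>1$, with constants depending on $\delta$ (Remark~\ref{rem:higher}).

\medskip\noindent\textbf{Implication for Sample Inflation.}
Fix any sufficiently large constant $C$. The \emph{sample inflation} $M^*$ of a method on $\Pc_\delta$ is the least $M$ for which its risk is at most $C(\Rsl(N)+1/\Neff)$ on every instance in $\Pc_\delta$. The term $1/\Neff$ is the variance that supervised SGD pays for learning a single direction.

\begin{corollary}[Sample inflation]\label{cor:inflation}
Let $0<\delta\le1$. As $N\to\infty$, with constants depending only on $C$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Optimally tuned pretraining, with or without finetuning on $n=o(\Neff)$ target samples, has $\log M^*\eqsim\Neff/\delta$.
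\item The best learner with $n=o(N/\log^3N)$ labeled target samples has $\log M^*\eqsim\sqrt{\Neff}/\delta$. The average $\bar w$ attains this with no target samples.
\end{enumerate}
On $\Pc_0$, both inflations are infinite.
\end{corollary}

In particular, the guarantee $\Meff\gtrsim\Neff^2$ fails without commutativity, and no other polynomial or other pretraining algorithm repairs it.

\section{Discussions}

\noindent\textbf{The Limitation of a Single Run.}
The mean error of pretraining is $-\phi(G)w^*$, where $\phi(\mu)=\prod_t(1-\gamma_t\mu)$. If $G$ and $H$ commute, further training can only decrease the $H$-norm of this vector. Now consider
\[
G=\begin{pmatrix}\mu&0\\0&\mu/4\end{pmatrix},\qquad
H\propto G^{1/2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}G^{1/2},\qquad
G^{1/2}w^*\propto\begin{pmatrix}1\\1\end{pmatrix}.
\]
The two components of $w^*$ cancel on the target, so the initial model is perfect there. Pretraining learns the first component before the second. In between, it creates a target error proportional to $(\phi(\mu)-\phi(\mu/4))^2$.

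With $M$ samples, SGD can reach $J\eqsim\log M$ dyadic scales of $\mu$. We place one such pair at each scale and give it a $1/J$ share of the signal. The function $\phi$ rises from $0$ to $1$ within a bounded number of scales. Wherever training stops, it splits some pair and pays order $1/J$.

\medskip\noindent\textbf{The Power of Averaging.}
Averaging over stepsizes replaces $\phi$ by a ramp that rises by about $1/J$ per scale. All $J$ pairs are now split, but each costs only $J^{-3}$, for a total of $J^{-2}$. The saving in samples is superpolynomial. By Corollary~\ref{cor:inflation}, a guarantee that averaging achieves on $\Pc_1$ with $M$ samples costs the best single run $M^{\Omega(\log M)}$ samples.

To prove Theorem~\ref{thm:all} we link the pairs into a chain. At the top of the chain, the useful signal is mixed with a direction that the learner cannot identify, so the learner has to fit both. At the bottom, the signal points in a direction that cannot be estimated at all. The fitted fraction of the signal must fall from $1$ to $0$ along the chain, and a ramp is the cheapest way to do so.

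\medskip\noindent\textbf{The Power of Unlabeled Data.}
\citet{wu2022power} left open how SGD should use unlabeled data. Let $\tilde w$ be pretrained on $M$ source samples with initial stepsize $1/24$. Label $N$ target covariates by $x\mapsto x^\top\tilde w$. Run SGD on them \emph{from zero}, with the stepsize that attains $\Rsl(N)$, and call the output $w^{\mathrm{pl}}$.

\begin{theorem}[Unlabeled target data]\label{thm:unlabeled}
Let $0<\delta\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Meff\ge N$, then $\risk(w^{\mathrm{pl}})\lesssim\Rsl(N)+(\Neff/\Meff)^\delta$ on every instance in $\Pc_\delta$.
\item There is a rotation family in $\Pc_\delta$ with $\Rsl(N)\lesssim1/\Neff$ on which every learner with $N$ unlabeled target samples and $M\le N(N/\log^9N)^{1/\delta}$ labeled source samples has worst-case risk $\gtrsim(\log N)/\Neff$.
\end{enumerate}
\end{theorem}

The optimal inflation with $N$ unlabeled samples is therefore $\widetilde\Theta(N^{1+1/\delta})$. Letting $\delta\to0$ shows that it is infinite on $\Pc_0$. Part (a) also shows that the range of $n$ in Corollary~\ref{cor:inflation}(b) is optimal up to logarithmic factors. The exponential cost comes from not knowing the target covariate distribution, and it can be removed without any target labels.

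\medskip\noindent\textbf{The Scope of the Lower Bounds.}
Our lower bounds are worst-case statements, and the instances in Theorems~\ref{thm:sgd} and~\ref{thm:all} have a large Euclidean norm $\|w^*\|$. This is unavoidable. On $\Pc_0$, Lemma~\ref{lem:sgd} shows that pretraining with $\gamma=1/(24\sqrt{\Meff})$ has risk $O((1+\|w^*\|^2)/\sqrt{\Meff})$. What commutativity provides is a polynomial guarantee that does not involve $\|w^*\|$.

\section{Concluding Remarks}

We determined the sample inflation of pretraining when the covariances need not commute. Under $H^2\preceq G^2$ it is $2^{\Theta(\Neff)}$ for tuned SGD, $2^{\Theta(\sqrt{\Neff})}$ for the best learner with few target samples, and $\widetilde\Theta(N^2)$ once $N$ unlabeled target samples are available. Two questions remain.

\medskip\noindent\textbf{The Transition in the Target Sample Size.}
The optimal inflation is exponential for $n=o(N/\log^3N)$ and polynomial for $n=N$. We do not know how it behaves in between.

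\medskip\noindent\textbf{Domination of All Orders.}
Theorem~\ref{thm:sgd} holds when $H^p\preceq G^p$ for all $p$ simultaneously. We proved Theorem~\ref{thm:all} only for each fixed $p$.

\appendix

\section{A Comparison of Sample Inflations}

Table~\ref{tab} collects the bounds. Its first column is the guarantee that follows from Theorem~4.1 of \citet{wu2022power}. The other columns follow from Corollary~\ref{cor:inflation} and Theorem~\ref{thm:unlabeled}.

\begin{table}[ht]
\centering
\caption{Source samples needed to match supervised SGD with $N$ target samples.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Method & $\Pc_0$, commuting & $\Pc_\delta$, $0<\delta\le1$ & $\Pc_0$\\
\midrule
Tuned SGD, $o(\Neff)$ finetuning samples & $O(N^2)$ & $2^{\Theta(\Neff/\delta)}$ & $\infty$\\
Best learner, $o(N/\log^3N)$ labeled target samples & $O(N^2)$ & $2^{\Theta(\sqrt{\Neff}/\delta)}$ & $\infty$\\
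Best learner, $N$ unlabeled target samples & $O(N^2)$ & $\widetilde\Theta(N^{1+1/\delta})$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Write $L=\log N$. We use two facts about PSD matrices \citep[Chapter V]{bhatia1997}. The L\"owner--Heinz inequality says that $A\preceq B$ implies $A^r\preceq B^r$ for $0\le r\le1$. Operator convexity says that $(\frac{A+B}2)^p\preceq\frac{A^p+B^p}2$ for $1\le p\le2$.

\begin{lemma}[One phase of SGD]\label{lem:sgd}
Run $T$ steps of SGD from a fixed $w_0$ on covariates that have second moment $\Sigma$ and satisfy Assumption~\ref{as:fourth}. Let the labels be $x^\top u+\varepsilon$, with independent centered noise of variance $\sigma^2\ge0$, and let $0\le\gamma_t\le1/\|\Sigma\|$. For $0\le\lambda\le\|\Sigma\|$, define the filter, the variance function and the total stepsize by
\[
\phi(\lambda)=\prod_t(1-\gamma_t\lambda),\qquad
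V(\lambda)=\sum_t\gamma_t^2\lambda\prod_{i>t}(1-\gamma_i\lambda)^2,\qquad s=\sum_t\gamma_t .
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E w_T-u=\phi(\Sigma)(w_0-u)$ and $\Cov(w_T)\succeq\sigma^2V(\Sigma)$.
\item $\max\{0,1-s\lambda\}\le\phi(\lambda)\le e^{-s\lambda}$, $\;V(\lambda)\le\max_t\gamma_t$, and $\lambda V(\lambda)\ge(1-\phi(\lambda))^2/T$.
\item If $\tr\Sigma\le1$ and all $\gamma_t\le1/24$, then $\Cov(w_T)\preceq8(\sigma^2+\|w_0-u\|_\Sigma^2)V(\Sigma)$.
\item Under \eqref{eq:schedule}, $\Teff\gamma\le s\le2\Teff\gamma$ and $\lambda V(\lambda)\lesssim\min\{1,(\Teff\gamma\lambda)^2\}/\Teff$.
\end{enumerate}
\end{lemma}

\begin{proof}
The error $e_t=w_t-u$ satisfies
\[
e_t=(I-\gamma_t\Sigma)e_{t-1}+\gamma_t\Delta_t,\qquad \Delta_t=(\Sigma-x_tx_t^\top)e_{t-1}+\varepsilon_tx_t .
\]
The $\Delta_t$ are martingale differences. By Assumption~\ref{as:fourth}, $\sigma^2\Sigma\preceq\E\Delta_t\Delta_t^\top\preceq Q\Sigma$, where $Q=\sigma^2+6\max_{t\le T}\E\|e_t\|_\Sigma^2<\infty$. Unrolling the recursion gives (i) and $\Cov(w_T)\preceq QV(\Sigma)$.

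The bounds on $\phi$ in (ii) are elementary. Put $\pi_t=\gamma_t\lambda\prod_{i>t}(1-\gamma_i\lambda)$. Then $\sum_t\pi_t=1-\phi(\lambda)$ and $\sum_t\pi_t^2=\lambda V(\lambda)$. The bounds on $V$ follow from $\pi_t\le\gamma_t\lambda$ and from Cauchy--Schwarz.

For (iii), apply these facts to each initial segment of the run. This gives $\E\|e_t\|_\Sigma^2\le\|e_0\|_\Sigma^2+Q/24$. Hence $Q\le\sigma^2+6\|e_0\|_\Sigma^2+Q/4$, and so $Q\le8(\sigma^2+\|e_0\|_\Sigma^2)$.

In (iv), the bounds on $s$ are immediate. Let $a_\ell=\Teff\gamma\lambda2^{-\ell}$. If epoch $\ell$ is followed by a complete epoch, it contributes at most $a_\ell^2e^{-a_\ell}/\Teff$ to $\lambda V(\lambda)$. There are at least $\lfloor\log T\rfloor$ complete epochs. Every other epoch therefore has $a_\ell\le4$ and contributes at most $a_\ell^2/\Teff\le e^4a_\ell^2e^{-a_\ell}/\Teff$. Finally, $\sum_\ell a_\ell^2e^{-a_\ell}\lesssim\min\{1,a_0^2\}$.
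\end{proof}

\begin{lemma}[Easy supervised problems]\label{lem:easy}
Consider an instance in $\Pc_0$ with $w^*\in\R a+\ker H$, where $a$ is an eigenvector of $H$ with eigenvalue $\lambda_*\ge24L/\Neff$. If the other eigenvalues satisfy $\sum_i\lambda_i^2\lesssim\lambda_*^2/L^2$, then $\Rsl(N)\lesssim1/\Neff$.
\end{lemma}

\begin{proof}
Take $\gamma=L/(\Neff\lambda_*)\le1/24$. By Lemma~\ref{lem:sgd}, the squared bias is at most $e^{-2L}\le1/N$, and the variance is $\lesssim(1+L^2\sum_i\lambda_i^2/\lambda_*^2)/\Neff$.
\end{proof}

The instances for Theorems~\ref{thm:sgd} and~\ref{thm:all} share the parameters
\begin{equation}\label{eq:param}
J=\lceil L+\delta\log M\rceil,\qquad\rho=4\lceil M^{1/J}\rceil,\qquad\mu_j=\mu_0\rho^{-j},\qquad\beta_j=\min\{1,2^j/J\},
\end{equation}
for $0\le j\le J$, where $\mu_0$ is chosen later. Note that $\beta_0=1/J$ and $\beta_J=1$. Since $4\le\rho\le8M^{1/J}$ and $1/(J\beta_j)=\max\{1/J,2^{-j}\}$, we have
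\begin{equation}\label{eq:facts}
\rho^\delta\le16,\qquad\rho^J\ge N^2M,\qquad\sum_{j=0}^J\frac1{J\beta_j}\le3,\qquad\sum_{j=0}^J\beta_j\mu_j\le\frac{2\mu_0}J .
\end{equation}
If $\delta=1$, then $M^{1/J}\le2$ and hence $\rho\le8$.

\begin{lemma}[Domination on a block]\label{lem:block}
If $0\preceq X\preceq Y/16$ and the eigenvalues of $Y$ lie in $[\mu/\rho,\mu]$, then $X^{1+\delta}\preceq Y^{1+\delta}$.
\end{lemma}

\begin{proof}
We have $X^{1+\delta}\preceq\mu^\delta X\preceq\mu^\delta Y/16\preceq(\mu/\rho)^\delta Y\preceq Y^{1+\delta}$.
\end{proof}

\section{Bias Error Analysis}

\subsection{Upper Bounds}

The next lemma takes the place of the coordinate-wise comparison that is available for commuting matrices. In it, $J$ is any positive integer.

\begin{lemma}[Residuals at dyadic times]\label{lem:key}
Consider an instance in $\Pc_\delta$ with $0<\delta\le1$. Let $t_j=2^{j-1}t_1>0$ for $1\le j\le J$, and let $0\le s\le t_1$. Let $\phi_j$ and $\psi$ be $[0,1]$-valued functions on the spectra of $G$ and $H$, respectively, with
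\[
1-t_j\mu\le\phi_j(\mu)\le e^{-t_j\mu},\qquad\psi(\lambda)\ge1-s\lambda .
\]
Put $r_j=\phi_j(G)w^*$ and $b=\psi(H)w^*$. Then
\[
\frac1J\sum_j\|r_j\|_H^2\le\|b\|_H^2+\frac{14}{\delta J},\qquad
\Big\|\frac1J\sum_jr_j\Big\|_H^2\le4\|b\|_H^2+\frac{112}{(\delta J)^2}.
\]
\end{lemma}

\begin{proof}
Let $z_j=r_j-b=(I-\psi(H))w^*-(I-\phi_j(G))w^*$, and define
\[
X_j=t_j^{\delta/2}\|r_j\|_{H^{1+\delta}},\qquad Y_j=t_j^{-\delta/2}\|z_j\|_{H^{1-\delta}} .
\]
Splitting $H=H^{(1+\delta)/2}H^{(1-\delta)/2}$ gives
\begin{equation}\label{eq:cross}
|r_i^\top Hz_j|\le2^{-\delta(i-j)/2}X_iY_j .
\end{equation}

\emph{Square sums.} Let $k_j(\mu)=\min\{t_j\mu,1/(t_j\mu)\}^\delta$. Since $1-2^{-\delta}\ge\delta/2$, we have $\sum_jk_j(\mu)\le2/(1-2^{-\delta})\le4/\delta$ for every $\mu>0$. The hypotheses on $\phi_j$ and $\psi$ give
\[
(t_j\mu)^\delta\phi_j(\mu)^2\le k_j(\mu),\qquad
(t_j\mu)^{-\delta}(1-\phi_j(\mu))^2\le k_j(\mu),\qquad
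(1-\psi(\lambda))^2\le(s\lambda)^\delta .
\]
We have $H^{1+\delta}\preceq G^{1+\delta}$ by assumption and $H^{1-\delta}\preceq G^{1-\delta}$ by L\"owner--Heinz. Therefore
\[
X_j^2\le\|w^*\|_{Gk_j(G)}^2,\qquad
Y_j^2\le2(s/t_j)^\delta\|w^*\|_H^2+2\|w^*\|_{Gk_j(G)}^2 .
\]
Summing over $j$ gives $\|X\|^2\le4/\delta$ and $\|Y\|^2\le12/\delta$. Thus $\|X\|\|Y\|\le7/\delta$.

\emph{A single time.} By \eqref{eq:cross},
\[
\|r_j\|_H^2=r_j^\top Hb+r_j^\top Hz_j\le\tfrac12\|r_j\|_H^2+\tfrac12\|b\|_H^2+X_jY_j .
\]
Rearranging and averaging over $j$ proves the first claim.

\emph{The average.} Let $S=\max_{f\in[-1,1]^J}\|\sum_jf_jr_j\|_H$, and let $f$ attain the maximum. Put $m_{ii}=1$, and $m_{ij}=2$ for $i>j$. Then
\[
S^2=\sum_{i\ge j}m_{ij}f_if_j\,r_i^\top Hr_j
=\Big(\sum_if_i'r_i\Big)^{\!\top}Hb+\sum_{i\ge j}m_{ij}f_if_j\,r_i^\top Hz_j ,
\]
where $f_i'=f_i\sum_{j\le i}m_{ij}f_j$ satisfies $|f_i'|\le2J$. By the definition of $S$, the first term is at most $2JS\|b\|_H$. By \eqref{eq:cross} and Cauchy--Schwarz along each diagonal $i-j=k$, the second term is at most
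\[
2\|X\|\|Y\|\sum_{k\ge0}2^{-\delta k/2}\le2\cdot\frac7\delta\cdot\frac4\delta .
\]
Hence $S^2\le\frac12S^2+2J^2\|b\|_H^2+56/\delta^2$, that is, $S^2\le4J^2\|b\|_H^2+112/\delta^2$. The second claim follows because $\|\sum_jr_j\|_H\le S$.
\end{proof}

\subsection{Lower Bounds}

Use \eqref{eq:param} with $\mu_0=1/4$. For $0\le j<J$, let
\[
G_j=\diag(\mu_j,\mu_{j+1}),\qquad
H_j=\frac{\beta_j}{32}\,G_j^{1/2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}G_j^{1/2},\qquad
\theta_j=\frac1{\sqrt{J\beta_j}}\begin{pmatrix}1\\1\end{pmatrix}.
\]
Define a Gaussian instance of dimension $2J+1$ by
\begin{equation}\label{eq:pairs}
\begin{gathered}
G=\diag(\mu_0,G_0,\dots,G_{J-1}),\qquad H=\diag(\mu_0,H_0,\dots,H_{J-1}),\\
G^{1/2}w^*=\tfrac13(1,\theta_0,\dots,\theta_{J-1}).
\end{gathered}
\end{equation}

\begin{lemma}[Every run splits a pair]\label{lem:pairs}
The instance \eqref{eq:pairs} lies in $\Pc_\delta$ and has $\Rsl(N)\lesssim1/\Neff$. The filter $\phi$ of any $M$ stepsizes in $[0,1/\mu_0]$ satisfies $\|\phi(G)w^*\|_H^2\gtrsim1/J$.
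\end{lemma}

\begin{proof}
We have $\tr G\le2/3$, and $\|w^*\|_G^2\le7/9$ by \eqref{eq:facts}. Since $H_j\preceq\beta_jG_j/16$, Lemma~\ref{lem:block} gives $H^{1+\delta}\preceq G^{1+\delta}$. Apart from its first coordinate, $w^*$ lies in $\ker H$. That coordinate has eigenvalue $\lambda_*=1/4$. The other eigenvalues of $H$ sum to at most $\sum_j\beta_j\mu_j/16\le\lambda_*/L$. So Lemma~\ref{lem:easy} applies.

A direct computation gives
\begin{equation}\label{eq:energy}
9\|\phi(G)w^*\|_H^2=\phi(\mu_0)^2+\frac1{32J}\sum_{j=0}^{J-1}\big(\phi(\mu_{j+1})-\phi(\mu_j)\big)^2 .
\end{equation}
If $\phi(\mu_0)>1/2$, we are done. Otherwise, note that $\phi(\mu_J)\ge1-M\rho^{-J}>1/2$. Hence some $j$ satisfies $\phi(\mu_j)\le1/2<\phi(\mu_{j+1})$. If $\phi(\mu_j)\le1/4$, the increment at $j$ is at least $1/4$. If $\phi(\mu_j)>1/4$, the inequality $1-x/4\ge(1-x)^{1/4}$ on $[0,1]$ gives
\[
\phi(\mu_{j+1})\ge\phi(\mu_j/4)\ge\phi(\mu_j)^{1/4}>0.7 .
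\]
In both cases the increment is at least $1/5$, and \eqref{eq:energy} is $\gtrsim1/J$.
\end{proof}

\section{Analysis of General Learners}

For a unit vector $\xi\in\R^d$, let $P_\xi=I_d-\xi\xi^\top$. When $\R^d$ is a summand of a larger space, we extend $\xi$ and $P_\xi$ by zero. Both lower bounds in this section rest on one symmetry: the data cannot distinguish a hidden direction from its reflection in the span of the samples.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $0\le k\le d-3$ and $\kappa>0$. Let $\xi$ be uniform on the unit sphere of $\R^d$, and let $\Omega$ be a $d\times k$ standard Gaussian matrix. Let $g\in\R^k$ and $W$ be random, with $\xi$, $\Omega$ and $(g,W)$ independent. Put
\[
Z=\xi g^\top+\sqrt\kappa\,P_\xi\Omega .
\]
Let $m$ be the projection of $\xi$ onto the column span of $Z$, and put $\tilde\xi=2m-\xi$ and $q=\|m\|^2/(1-\|m\|^2)$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
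\item $(\tilde\xi,Z,W)$ has the same law as $(\xi,Z,W)$;
\item $\E q=\E\|g\|^2/(\kappa(d-k-2))$;
\item $(m^\top v)^2\le\frac q2(\|P_\xi v\|^2+\|P_{\tilde\xi}v\|^2)$ for every $v\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Pi_Z$ be the projector onto the column span of $Z$, and let $R_Z=2\Pi_Z-I$. Then $\tilde\xi=R_Z\xi$ and $R_ZZ=Z$. Let $O$ be an independent Haar orthogonal matrix. By rotation invariance, $(O\xi,OZ,W)$ has the law of $(\xi,Z,W)$. Since $R_{OZ}=OR_ZO^\top$, the triple $(R_Z\xi,Z,W)$ has the law of
\[
(OR_Z\xi,OZ,W)=(OR_Z\xi,OR_ZZ,W).
\]
Given $(\xi,Z,W)$, the matrix $OR_Z$ is again Haar. So the last triple has the law of $(\xi,Z,W)$.

(ii) The case $k=0$ is trivial. Otherwise $\|m\|^2=\max_{u\ne0}(\xi^\top Zu)^2/\|Zu\|^2$, and hence
\[
q=\max_{u\ne0}\frac{(g^\top u)^2}{\kappa\|P_\xi\Omega u\|^2}=\frac1\kappa\,g^\top(\Omega^\top P_\xi\Omega)^{-1}g .
\]
The matrix $\Omega^\top P_\xi\Omega$ is independent of $g$ and is standard $k\times k$ Wishart with $d-1$ degrees of freedom. Its inverse has mean $I/(d-k-2)$.

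(iii) Write $\xi=m+m'$, so that $\tilde\xi=m-m'$. We may assume $m\ne0$. Since $(m'^\top v)^2\le\|(I-\Pi_Z)v\|^2$,
\begin{align*}
\tfrac12(\|P_\xi v\|^2+\|P_{\tilde\xi}v\|^2)&=\|v\|^2-(m^\top v)^2-(m'^\top v)^2\\
&\ge\|\Pi_Zv\|^2-(m^\top v)^2\ge(m^\top v)^2(\|m\|^{-2}-1).\qedhere
\end{align*}
\end{proof}

\subsection{Labeled Target Data}

Use \eqref{eq:param} with
\[
c=\frac1{64},\qquad d=\Big\lfloor\frac{c\Neff}{48L}\Big\rfloor,\qquad\mu_0=\frac1{4d},\qquad d'=d\rho^J,\qquad\kappa=\frac1{L\sqrt d}.
\]
The space is $E_0\oplus\dots\oplus E_J$, where
\[
E_0=\R u_0\oplus\R^d,\qquad E_j=\R u_j\quad(1\le j<J),\qquad E_J=\R^{d'},
\]
and $u_0,\dots,u_{J-1}$ are fixed unit vectors. Let $G$ equal $\mu_jI$ on $E_j$. The family is indexed by two unit vectors $\xi\in\R^d\subset E_0$ and $\zeta\in E_J$. Set $u_J=\zeta$ and
\[
a=u_0+\xi,\qquad h_0=\sqrt{\beta_0}(u_0-\xi)-\sqrt{\beta_1}u_1,\qquad
h_j=\sqrt{\beta_j}u_j-\sqrt{\beta_{j+1}}u_{j+1}\quad(1\le j<J).
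\]
Define a Gaussian instance by $H=cG^{1/2}AG^{1/2}$ and $w^*=G^{-1/2}\theta^*$, where
\begin{equation}\label{eq:chain}
A=aa^\top+\sum_{j=0}^{J-1}h_jh_j^\top+\kappa P_\xi+P_\zeta,\qquad
\theta^*=\frac12\sum_{j=0}^J\frac{u_j}{\sqrt{J\beta_j}} .
\end{equation}
As $(\xi,\zeta)$ varies, these instances form a rotation family. By construction,
\begin{equation}\label{eq:null}
a^\top\theta^*=\tfrac12,\qquad h_j^\top\theta^*=h_j^\top a=0,\qquad P_\xi\theta^*=P_\zeta\theta^*=0 .
\end{equation}

\begin{lemma}[The chain is admissible]\label{lem:chain-ok}
The instances \eqref{eq:chain} lie in $\Pc_\delta$ and have $\Rsl(N)\lesssim1/\Neff$.
\end{lemma}

\begin{proof}
We have $\tr G\le\mu_0(d+\frac43)+\frac14\le1$ and $\|\theta^*\|^2\le3/4$.

Let $A_1=\sum_{j\text{ odd}}h_jh_j^\top$ and $A_0=A-A_1$. Each $A_i$ is a sum of matrices of norm at most $2$ with mutually orthogonal ranges. Hence $X_i:=2cG^{1/2}A_iG^{1/2}\preceq G/16$. Each $X_i$ is block diagonal, and each of its blocks is supported on at most two consecutive spaces $E_j$. Lemma~\ref{lem:block} gives $X_i^{1+\delta}\preceq G^{1+\delta}$. Since $H=(X_0+X_1)/2$, operator convexity gives $H^{1+\delta}\preceq G^{1+\delta}$.

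By \eqref{eq:null}, $Aa=2a$ and $A(\theta^*-a/4)=0$. Also $Ga=\mu_0a$. Thus $w^*\in\R a+\ker H$ and $Ha=\lambda_*a$, where $\lambda_*=2c\mu_0\ge24L/\Neff$. The rest of $H$ consists of three parts with orthogonal ranges. The part given by the $h_j$ has trace at most $2c\sum_j\beta_j\mu_j\le2\lambda_*/L$. The parts given by $P_\xi$ and $P_\zeta$ have squared Frobenius norms at most $\lambda_*^2\kappa^2d=\lambda_*^2/L^2$ and $\lambda_*^2d\rho^{-J}\le\lambda_*^2/N$, respectively. So Lemma~\ref{lem:easy} applies.
\end{proof}

\begin{lemma}[Average risk on the chain]\label{lem:chain-lb}
Let $\xi$ and $\zeta$ be independent and uniform, and let $n+2\le d/2$. Every learner with $M$ source samples and $n$ labeled target samples has average risk at least
\[
\frac{c}{4\,(1+J^2+J+16nL^2)} .
\]
\end{lemma}

\begin{proof}
\emph{The data.} Since $G$ is known, we may multiply source covariates by $G^{-1/2}$ and target covariates by $(cG)^{-1/2}$. A target covariate then has the form
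\[
ga+\sum_{j=0}^{J-1}\eta_jh_j+\sqrt\kappa P_\xi\omega+P_\zeta\omega',
\]
where $g,\eta_j,\omega,\omega'$ are independent standard Gaussians. Its label is $\sqrt c\,g/2+\varepsilon$. Its components in $\R^d$ and in $E_J$ are
\[
(g-\sqrt{\beta_0}\eta_0)\xi+\sqrt\kappa P_\xi\omega\qquad\text{and}\qquad-\eta_{J-1}\zeta+P_\zeta\omega' .
\]
Its other coordinates are functions of $g$ and the $\eta_j$.

A source covariate is standard Gaussian. We write its component in $E_J$ as $g'\zeta+P_\zeta\omega''$, with $g'$ and $\omega''$ independent standard Gaussians. Its label is a function of $g'$, the noise, and its coordinates along $u_0,\dots,u_{J-1}$.

We apply Lemma~\ref{lem:reflect} twice. First apply it to $\xi$ and the $\R^d$-components of the $n$ target covariates, which defines $\tilde\xi$ and $q$. Then apply it, with $1$ in place of $\kappa$, to $\zeta$ and the $E_J$-components of all $M+n$ covariates, which defines $\tilde\zeta$ and $q'$. In each case $W$ consists of the remaining data, the other hidden vector, and the learner's random seed. Part (i), used twice, shows that
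\begin{equation}\label{eq:swap}
(\tilde\xi,\tilde\zeta,\hat w)\quad\text{and}\quad(\xi,\zeta,\hat w)\quad\text{have the same law.}
\end{equation}
Since $d'\ge dN^2M\ge2(M+n+2)$, part (ii) gives
\begin{equation}\label{eq:q}
\E q\le\frac{2n}{\kappa(d-n-2)}\le\frac{4n}{\kappa d},\qquad\E q'=\frac{M+n}{d'-M-n-2}\le1 .
\end{equation}

\emph{The loss.} Let $\hat\theta=G^{1/2}\hat w$. By \eqref{eq:null},
\begin{equation}\label{eq:loss}
c^{-1}\|\hat w-w^*\|_H^2=(a^\top\hat\theta-\tfrac12)^2+\sum_j(h_j^\top\hat\theta)^2+\kappa\|P_\xi\hat\theta\|^2+\|P_\zeta\hat\theta\|^2 .
\end{equation}
Hold $\hat\theta$ fixed, and let $\ell_1,\dots,\ell_4$ be the averages of these four terms over the two parameter values $(\xi,\zeta)$ and $(\tilde\xi,\tilde\zeta)$. By \eqref{eq:swap}, the average risk equals $c\,\E[\ell_1+\dots+\ell_4]$.

The sum of the $h_j$ telescopes, which gives $a=\sqrt J\sum_jh_j+2\xi+\sqrt J\zeta$. Therefore
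\[
\tfrac12=(\tfrac12-a^\top\hat\theta)+\sqrt J\sum_jh_j^\top\hat\theta+2\xi^\top\hat\theta+\sqrt J\,\zeta^\top\hat\theta .
\]
Average this identity over the two parameter values. Bound the first two terms by Cauchy--Schwarz and the last two by Lemma~\ref{lem:reflect}(iii). We obtain
\[
\tfrac12\le\sqrt{\ell_1}+J\sqrt{\ell_2}+2\sqrt{q\ell_3/\kappa}+\sqrt{Jq'\ell_4}.
\]
A further application of Cauchy--Schwarz gives
\[
\ell_1+\dots+\ell_4\ge\frac1{4(1+J^2+4q/\kappa+Jq')} .
\]
The claim follows from Jensen's inequality, \eqref{eq:q}, and $\kappa^2d=1/L^2$.
\end{proof}

\begin{remark}[Higher powers]\label{rem:higher}
Take $\delta=1$ in \eqref{eq:param}, so that $\rho\le8$, and fix an integer $k\ge1$. The matrix $A$ is block tridiagonal with respect to the $E_j$, and $\|A\|\le4$. Hence $\|G^iHG^{-i-1}\|\le12c\,8^k$ for $0\le i<k$. The ordered product of these $k$ matrices is $H^kG^{-k}$. Choosing $c=8^{-k}/12$ therefore gives $H^{2k}\preceq G^{2k}$. Both lemmas above hold for this $c$ once $N$ is large in terms of $k$.
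\end{remark}

\subsection{Unlabeled Target Data}

Let $0<\delta\le1$. In place of \eqref{eq:param}, put
\[
\tau^2=L^2/N,\qquad\mu_0=L^2\tau^2,\qquad\mu_1=\mu_0\tau^{2/\delta},\qquad d=\lfloor1/(2\mu_1)\rfloor .
\]
On $\R u_0\oplus\R^d$, let $G=\diag(\mu_0,\mu_1I_d)$. For a sign $\chi\in\{\pm1\}$ and a unit vector $\zeta\in\R^d$, define a Gaussian instance by
\begin{equation}\label{eq:sign}
H=\tfrac12G^{1/2}\big((u_0+\tau\zeta)(u_0+\tau\zeta)^\top+P_\zeta\big)G^{1/2},\qquad G^{1/2}w^*=\chi\zeta .
\end{equation}
These instances form a rotation family, since the map $-I$ flips $\chi$.

\begin{lemma}[A hidden sign]\label{lem:sign}
The instances \eqref{eq:sign} lie in $\Pc_\delta$ and have $\Rsl(N)\lesssim1/\Neff$. Let $\chi$ and $\zeta$ be independent and uniform. Then every learner with $N$ unlabeled target samples and $M\le N(N/L^9)^{1/\delta}$ source samples has average risk $\gtrsim\tau^2$.
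\end{lemma}

\begin{proof}
Clearly $\tr G\le1$ and $\|w^*\|_G=1$. The plane spanned by $u_0$ and $\zeta$ contains $w^*$ and is invariant under $G$ and $H$. On its orthogonal complement, $H=G/2$. On the plane, $H=aa^\top$ with $a=G^{1/2}(u_0+\tau\zeta)/\sqrt2$, and $\lambda_*:=\|a\|^2$ lies in $[\mu_0/2,\mu_0]$. Since
\[
\lambda_*^\delta\,a^\top G^{-1-\delta}a=\tfrac12\lambda_*^\delta(\mu_0^{-\delta}+\tau^2\mu_1^{-\delta})=(\lambda_*/\mu_0)^\delta\le1,
\]
we have $H^{1+\delta}\preceq G^{1+\delta}$. Also $\lambda_*\ge L^4/(2N)\ge24L/\Neff$. The squares of the other eigenvalues sum to at most $d\mu_1^2\le\mu_1\le\mu_0\tau^2=\mu_0^2/L^2$. So Lemma~\ref{lem:easy} applies.

We have $d\ge\frac N{4L^4}(N/L^2)^{1/\delta}$. For $N$ larger than an absolute constant, this gives $d\ge ML^3/4$ and $d\ge2(M+N+2)$. After rescaling by known matrices, source covariates are standard Gaussian with regression vector $\chi\zeta$. Target covariates have the form $g(u_0+\tau\zeta)+P_\zeta\omega$, with $g$ and $\omega$ independent standard Gaussians.

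\emph{The sign cannot be guessed.} Apply Lemma~\ref{lem:reflect} with $\kappa=1$ to $\zeta$ and the $N$ target covariates only. By part (i), the data under $\chi=-1$ keep their law if the source labels are generated from $-\tilde\zeta$ in place of $-\zeta$. Under $\chi=1$ they are generated from $\zeta$. Given $\zeta$ and the target covariates, the Kullback--Leibler divergence between these two source samples is $\frac M2\|\zeta+\tilde\zeta\|^2=2M\|m\|^2$. By data processing and part (ii), the divergence between the laws of the data under the two signs is at most
\[
2M\,\E q=\frac{2MN\tau^2}{d-N-2}\le\frac{4ML^2}d\le\frac{16}L\le\frac12 .
\]
By Pinsker's inequality, every guess of $\chi$ is wrong with probability at least $1/4$.

\emph{A wrong sign is costly.} Write $G^{1/2}\hat w=tu_0+v$ with $v\in\R^d$. Then
\[
2\|\hat w-w^*\|_H^2=(t-\chi\tau+\tau\zeta^\top v)^2+\|P_\zeta v\|^2 .
\]
Apply Lemma~\ref{lem:reflect} again, now to all $M+N$ covariates, with $\chi$ and the labels included in $W$. Call the resulting ratio $q'$. Part (ii) gives $\E q'\le1$. Let $\ell_1$ and $\ell_2$ be the averages of the two terms above over $\zeta$ and its new reflection. By part (i), the average risk is $\frac12\E[\ell_1+\ell_2]$. By part (iii), $|t-\chi\tau|\le\sqrt{\ell_1}+\tau\sqrt{q'\ell_2}$, and so
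\[
\ell_1+\ell_2\ge(t-\chi\tau)^2/(1+q').
\]
With probability at least $\frac14-\frac18$, we have both $\chi t\le0$ and $q'\le8$. Hence the average risk is at least $\tau^2/144$.
\end{proof}

\section{Proof of Theorems in Main Text}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\psi$ and $s$ be the filter and total stepsize of the run that attains $\Rsl(N)$. Then $s\le N/24$ and $\|\psi(H)w^*\|_H^2\le\Rsl(N)$. Let $\phi_j$ and $t_j$ be the filter and total stepsize of the run that produces $w^{(j)}$. Then $t_j=2^{j-1}t_1$. Since $M\ge N^2$ is large, $\Meff\ge M^{3/4}$, and so
\[
t_1\ge\Meff M^{-1/4}/24\ge\sqrt M/24\ge s .
\]
Lemma~\ref{lem:key} therefore bounds both the average squared bias of the $w^{(j)}$ and the squared bias of $\bar w$.

All stepsizes are at most $M^{-1/8}/24$. By Lemma~\ref{lem:sgd}(ii) and (iii), $\tr(H\Cov(w^{(j)}))\le M^{-1/8}$. By convexity, the same bound holds for $\bar w$. Since $M^{-1/8}\lesssim1/\log^2M$, both claims follow.\qed

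\subsection{Proof of Theorem~\ref{thm:sgd}}

Take the instance \eqref{eq:pairs}, for which $\|G\|=\|H\|=\mu_0$. Let $\phi$ be the pretraining filter. Let $\psi$ and $V$ be the filter and variance function of finetuning, with $\psi=1$ and $V=0$ if $n=0$. Applying Lemma~\ref{lem:sgd}(i) to the two phases gives
\[
\risk(w_{M+n})\ge\|\psi(H)\phi(G)w^*\|_H^2+\tr(HV(H)).
\]
If $\psi(\mu_0)\le1/2$, the second term is at least $1/(4n)$ by Lemma~\ref{lem:sgd}(ii). Otherwise $\psi\ge1/2$ on $[0,\mu_0]$, and the first term is at least $\frac14\|\phi(G)w^*\|_H^2\gtrsim1/J$ by Lemma~\ref{lem:pairs}. This proves the main claim.

For (i), recall that $\rho\le8$ when $\delta=1$. Thus $\|H_j\|\le\mu_j/16\le\mu_{j+1}$. On each block, every eigenvalue of $H$ is therefore at most every eigenvalue of $G$. This implies both statements.

For (ii), the mixture has second moment $G$, and each of its components has covariance $\Sigma\preceq2G$. Each component thus satisfies $\E[xx^\top Axx^\top]\preceq3\tr(\Sigma A)\Sigma\preceq6\tr(GA)\Sigma$. Averaging over the two components gives Assumption~\ref{as:fourth}. The argument above used the source distribution only through $G$.\qed

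\subsection{Proof of Theorem~\ref{thm:all} and Corollary~\ref{cor:inflation}}

In the family \eqref{eq:chain}, $d\eqsim N/L^2$. For a small enough $c_0$, the condition $n\le c_0N/L^2$ therefore implies $n+2\le d/2$. The theorem follows from Lemmas~\ref{lem:chain-ok} and~\ref{lem:chain-lb}, because $J^2\lesssim L^2+(\delta\log M)^2$.

The upper bounds in the corollary follow from Theorem~\ref{thm:upper} with $\log M=\lceil\Neff/\delta\rceil$ and $\log M=\lceil\sqrt{\Neff}/\delta\rceil$, respectively. Conversely, meeting the benchmark on the hard instances requires risk $\lesssim C/\Neff$. By Theorem~\ref{thm:sgd}, this forces $n+L+\delta\log M\gtrsim\Neff/C$ in case (a). By Theorem~\ref{thm:all}, it forces $(n+1)L^2+(\delta\log M)^2\gtrsim\Neff/C$ in case (b). In both cases, the terms that do not involve $M$ are $o(\Neff)$. This gives the lower bounds, and it shows that no $M$ suffices when $\delta=0$.\qed

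\subsection{Proof of Theorem~\ref{thm:unlabeled}}

Part (b) follows from Lemma~\ref{lem:sign}, since $\tau^2\eqsim L/\Neff$.

For (a), let $\psi$, $V$ and $s$ belong to the run that attains $\Rsl(N)$. By Lemma~\ref{lem:sgd}(i),
\begin{equation}\label{eq:sl}
\|\psi(H)w^*\|_H^2+\tr(HV(H))\le\Rsl(N).
\end{equation}
Condition on $\tilde w$ and apply Lemma~\ref{lem:sgd} with $u=\tilde w$ and $\sigma=0$. With $F=H(I-\psi(H))^2$, this gives
\[
\risk(w^{\mathrm{pl}})\le2\|\psi(H)w^*\|_H^2+8\,\E\|\tilde w\|_H^2\,\tr(HV(H))+2\,\E\|\tilde w-w^*\|_F^2 .
\]
Lemma~\ref{lem:sgd} also gives $\E\|\tilde w\|_H^2\le\E\|\tilde w\|_G^2\le2$. By \eqref{eq:sl}, the first two terms are $\lesssim\Rsl(N)$.

For the last term, let $\phi$ and $t\ge\Meff/24$ be the filter and total stepsize of pretraining. We have $F\preceq s^\delta H^{1+\delta}\preceq s^\delta G^{1+\delta}$ and $s\le\Neff/12$. Hence
\[
\|\phi(G)w^*\|_F^2\le s^\delta\sup_{\mu\ge0}\mu^\delta e^{-2t\mu}\le(s/t)^\delta\le2(\Neff/\Meff)^\delta .
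\]
By Lemma~\ref{lem:sgd}(iii) and (iv), $\Cov(\tilde w)\preceq O(1/\Meff)\,G^{-1}$. Using $H^{1/2}G^{-1}H^{1/2}\preceq I$, then Lemma~\ref{lem:sgd}(ii), then \eqref{eq:sl}, we get
\[
\tr(F\Cov(\tilde w))\lesssim\frac{\tr\big((I-\psi(H))^2\big)}{\Meff}\le\frac N{\Meff}\tr(HV(H))\le\Rsl(N).
\]
Adding these bounds proves (a).\qed

\begin{thebibliography}{99}

\bibitem[Ben-David and Urner(2012)]{bendavid2012}
Ben-David, S. and Urner, R. (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. In \emph{Algorithmic Learning Theory}.

\bibitem[Bhatia(1997)]{bhatia1997}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Ge et~al.(2019)]{ge2019}
Ge, R., Kakade, S.~M., Kidambi, R. and Netrapalli, P. (2019). The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. arXiv:1904.12838.

\bibitem[Gogolashvili et~al.(2023)]{gogolashvili2023}
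Gogolashvili, D., Zecchin, M., Kanagawa, M., Kountouris, M. and Filippone, M. (2023). When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.

\bibitem[Hanneke and Kpotufe(2019)]{hanneke2019}
Hanneke, S. and Kpotufe, S. (2019). On the value of target data in transfer learning. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Jain et~al.(2017)]{jain2017}
Jain, P., Kakade, S.~M., Kidambi, R., Netrapalli, P., Pillutla, V.~K. and Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430.

\bibitem[Lee(2013)]{lee2013}
Lee, D.-H. (2013). Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. In \emph{ICML Workshop on Challenges in Representation Learning}.

\bibitem[Lei et~al.(2021)]{lei2021}
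Lei, Q., Hu, W. and Lee, J.~D. (2021). Near-optimal linear regression under distribution shift. In \emph{International Conference on Machine Learning}.

\bibitem[Liu et~al.(2025)]{liu2025}
Liu, Y., Zhang, H., Chen, Q. and Fang, C. (2025). Optimal algorithms in linear regression under covariate shift: On the importance of precondition. arXiv:2502.09047.

\bibitem[Ma et~al.(2023)]{ma2023}
Ma, C., Pathak, R. and Wainwright, M.~J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{The Annals of Statistics} \textbf{51}.

\bibitem[Mallinar et~al.(2024)]{mallinar2024}
Mallinar, N., Zane, A., Frei, S. and Yu, B. (2024). Minimum-norm interpolation under covariate shift. In \emph{International Conference on Machine Learning}.

\bibitem[Patil et~al.(2024)]{patil2024}
Patil, P., Du, J.-H. and Tibshirani, R.~J. (2024). Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.

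\bibitem[Shabanzadeh et~al.(2026)]{shabanzadeh2026}
Shabanzadeh, Y., Wu, D. and Mondelli, M. (2026). Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.

\bibitem[Shimodaira(2000)]{shimodaira2000}
Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{Journal of Statistical Planning and Inference} \textbf{90} 227--244.

\bibitem[Stein(1993)]{stein1993}
Stein, E.~M. (1993). \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.

\bibitem[Tang et~al.(2024)]{tang2024}
Tang, S., Wu, J., Fan, J. and Jin, C. (2024). Benign overfitting in out-of-distribution generalization of linear models. arXiv:2412.14474.

\bibitem[Wang(2023)]{wang2023}
Wang, K. (2023). Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.

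\bibitem[Wortsman et~al.(2022)]{wortsman2022}
Wortsman, M. et~al. (2022). Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. arXiv:2203.05482.

\bibitem[Wu et~al.(2025)]{wu2025}
Wu, J., Bartlett, P.~L., Kakade, S.~M., Lee, J.~D. and Yu, B. (2025). Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.

\bibitem[Wu et~al.(2021)]{wu2021last}
Wu, J., Zou, D., Braverman, V., Gu, Q. and Kakade, S.~M. (2021). Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. arXiv:2110.06198.

\bibitem[Wu et~al.(2022)]{wu2022power}
Wu, J., Zou, D., Braverman, V., Gu, Q. and Kakade, S.~M. (2022). The power and limitation of pretraining-finetuning for linear regression under covariate shift. arXiv:2208.01857.

\bibitem[Zou et~al.(2021)]{zou2021}
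Zou, D., Wu, J., Braverman, V., Gu, Q., Foster, D.~P. and Kakade, S.~M. (2021). The benefits of implicit regularization from SGD in least squares problems. In \emph{Advances in Neural Information Processing Systems}.

\end{thebibliography}

\end{document}
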